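\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{The inverse problem for Pareto frontiers in tropical\\ bi-criteria optimization and decision making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\maketitle

\begin{abstract}
We consider the rating of $n$ alternatives by the simultaneous log-Chebyshev approximation of two pairwise comparison matrices, and the tropical bi-objective optimization problem behind it. Earlier work computes the Pareto frontier from the matrices. We solve the inverse problem, which asks what frontiers can occur. On the logarithmic scale, a curve is the frontier of two tropical matrices of order $n$ if and only if it is a convex polygonal line with slopes $-k/l$, where $k$ and $l$ are positive integers and $k+l\leq n$. The lengths of the segments, of which there can be about $3n^{2}/\pi^{2}$, obey no relation at all. Up to translation, each such line is also the frontier of two pairwise comparison matrices of the same order, which we give in closed form. The same method characterizes the spectral radii of max-plus matrix polynomials of order $n$. For $m\geq3$ criteria the characterization fails, and the order needed to realize all frontiers of degree $d$ is $\Theta(d^{m/2})$. As an application, we show that the first place can pass between two alternatives $\Theta(n^{2})$ times along a bi-criteria frontier.
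\end{abstract}

\section{Introduction}

Tropical mathematics studies algebraic systems in which the maximum plays the role of addition \cite{Butkovic2010}. It gives explicit solutions to many minimax problems. One of them is the rating of alternatives from a pairwise comparison matrix, where the least approximation error equals the tropical spectral radius of the matrix \cite{Elsner2004}.

With several criteria there is one error for each criterion, and the Pareto frontier takes the place of the least error. Gursoy, Mason and Sergeev \cite{Gursoy2013} prove that Pareto-optimal ratings exist. Krivulin \cite{Krivulin2020} obtains the frontier and all Pareto-optimal solutions for two criteria. Later papers add constraints \cite{Krivulin2021,Krivulin2023}, treat more criteria under other principles of optimality \cite{Krivulin2022,Krivulin2026}, and compute parametric cycle means \cite{Nishida2026}.

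All these results lead from the matrices to the solution, and do not tell which trade-offs between the criteria the model can produce. The formula in \cite{Krivulin2020} writes the frontier as a maximum of about $n^{2}/2$ terms. Their coefficients are traces of products of the same two matrices, so one may expect them to be strongly related. One may expect further relations when the matrices come from pairwise comparisons.

Questions of this kind have classical answers in conventional algebra. By the theorem of Helton and Vinnikov \cite{Helton2007}, the evident necessary condition for a plane convex set of degree $n$ to be given by a linear matrix inequality is sufficient, with matrices of order exactly $n$. Kenyon and Okounkov \cite{Kenyon2006} show that every Harnack curve of degree $n$ is the spectral curve of a dimer model, whose operator has order $n^{2}$. A tropical limit of their theorem may offer another route to the part of our result that concerns general matrices, but we do not use it. In max-plus algebra, Sergeev \cite{Sergeev2011} solves an inverse problem for the spectrum of the two-sided eigenproblem. The closest construction known to us is that of Boralevi et al.\ \cite{Boralevi2017}, who represent polynomials of degree $d$ by determinants of order $2d-1$ for two variables, and of order $O(d^{m/2})$ for $m$ variables. It carries over to the tropical setting, but for two criteria it loses a factor of two in the order.

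In this paper, we prove an analogue of the Helton--Vinnikov theorem for tropical Pareto frontiers. The evident restriction on the slopes turns out to be the only restriction on the frontier of two matrices of order $n$. Up to translation, it remains the only one for pairwise comparison matrices. To our knowledge, both statements are new. The proof is constructive, and rests on a monotonicity property of the ordered multiples of a fraction modulo one. We also show that the theorem is special to two criteria, and find the growth of the required order for any fixed number of criteria.

Section~\ref{S-Problems} states the direct and inverse problems. Section~\ref{S-Prelim} collects the notation and proves the monotonicity property. The main result is in Section~\ref{S-Main}, and examples follow in Section~\ref{S-Examples}. Section~\ref{S-Many} deals with more than two criteria, and Section~\ref{S-Application} returns to the decision problem.

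\section{Direct and inverse bi-criteria problems}
\label{S-Problems}

\subsection{Rating alternatives under two criteria}

A pairwise comparison matrix is a positive matrix whose entries in symmetric positions are reciprocal. We replace all entries, scores and errors by their logarithms, and use ordinary arithmetic notation throughout. A pairwise comparison matrix then becomes a real skew-symmetric matrix $\bm{A}=(a_{ij})$. The error of a score vector $\bm{x}\in\R^{n}$ is $\max_{i,j}|a_{ij}-(x_{i}-x_{j})|$, which by skew-symmetry equals
\begin{equation*}
\bm{x}^{-}\bm{A}\bm{x}:=\max_{1\leq i,j\leq n}(a_{ij}+x_{j}-x_{i}).
\end{equation*}
Two criteria with matrices $\bm{A}$ and $\bm{B}$ lead to the problem
\begin{equation}
\text{minimize}\quad(\bm{x}^{-}\bm{A}\bm{x},\ \bm{x}^{-}\bm{B}\bm{x}),\qquad\bm{x}\in\R^{n}.
\label{P-main}
\end{equation}
The general tropical bi-objective problem has the same form, with arbitrary matrices over $\R\cup\{-\infty\}$.

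\subsection{The inverse problem}

Let $\Gamma$ be a polygonal line with vertices $P_{p}=(\alpha_{p},\beta_{p})$, $p=0,\ldots,N$. We call $\Gamma$ \emph{admissible} if
\begin{equation}
P_{s}-P_{s-1}=t_{s}(l_{s},-k_{s}),\qquad s=1,\ldots,N,
\label{E-line}
\end{equation}
where $t_{s}>0$, the numbers $k_{s},l_{s}$ are coprime positive integers, and the slopes $-k_{s}/l_{s}$ strictly increase. With the notation
\begin{equation*}
q_{s}=k_{s}+l_{s},\qquad\rho_{s}=l_{s}/q_{s},
\end{equation*}
the last condition reads $0<\rho_{1}<\cdots<\rho_{N}<1$. The \emph{degree} of $\Gamma$ is $\max_{s}q_{s}$. A single point is admissible and has degree one.

It follows from \cite[Theorem~3]{Krivulin2020} that the Pareto frontier of \eqref{P-main} is an admissible line of degree at most $n$. The inverse problem is to decide whether a given line is the frontier for some matrices of order $n$, and to find such matrices.

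\section{Algebraic definitions and preliminary results}
\label{S-Prelim}

\subsection{Matrices and cycles}

Let $\bm{A}_{\gamma}=(a_{ij}^{\gamma})$, $\gamma=1,\ldots,m$, be matrices of order $n$ over $\R\cup\{-\infty\}$. Their digraph has the nodes $1,\ldots,n$, and an arc $i\to j$ of color $\gamma$ and weight $a_{ij}^{\gamma}$ for each finite entry. For two matrices $\bm{A},\bm{B}$, we speak of $\bm{A}$-arcs and $\bm{B}$-arcs. Paths and cycles do not repeat nodes, and a loop is a cycle. For a path or cycle $C$, we denote by $w(C)$ its weight, and by $\bm{k}(C)\in\Z_{+}^{m}$ the vector that counts its arcs of each color.

The spectral radius of a single matrix $\bm{M}=(m_{ij})$ is the maximum mean weight of a cycle in its digraph. We use the following standard criterion (see \cite{Butkovic2010} or \cite[Theorem~2]{Krivulin2020}).

\begin{lemma}
\label{L-potential}
The system $m_{ij}+x_{j}-x_{i}\leq0$, $i,j=1,\ldots,n$, has a solution $\bm{x}\in\R^{n}$ if and only if the digraph of $\bm{M}$ has no cycle of positive weight.
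\end{lemma}

\subsection{Attainable sets}

Assume that each $\bm{A}_{\gamma}$ has a finite spectral radius. A vector $\bm{x}\in\R^{n}$ \emph{attains} a point $P\in\R^{m}$ if $\bm{x}^{-}\bm{A}_{\gamma}\bm{x}\leq P(\gamma)$ for all $\gamma$, where $P(\gamma)$ is the $\gamma$th coordinate of $P$. Equivalently, the \emph{slack} $P(\gamma)-(a_{ij}^{\gamma}+x_{j}-x_{i})$ of every arc is nonnegative. An arc with zero slack is \emph{tight}. The slacks along a cycle $C$ add up to $\bm{k}(C)\cdot P-w(C)$.

Lemma~\ref{L-potential} with $m_{ij}=\max_{\gamma}(a_{ij}^{\gamma}-P(\gamma))$ shows that the set of attainable points is
\begin{equation}
\mathcal{R}=\{P\in\R^{m}:\ \bm{k}(C)\cdot P\geq w(C)\text{ for all cycles }C\}.
\label{E-region}
\end{equation}
This is a full-dimensional polyhedron, and each of its facets is defined by the inequality of some cycle. It is bounded below in every coordinate, and so is the sum of $\R_{+}^{m}$ and the convex hull of its vertices. The Pareto frontier $\Gamma$ is the set of minimal points of $\mathcal{R}$. Since $\mathcal{R}=\Gamma+\R_{+}^{m}$, each of the two sets determines the other.

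\subsection{Ordered multiples of a fraction}

Fix $n\geq2$, and let $F_{n}$ be the set of rationals whose denominator in lowest terms is at most $n$. For $\rho\in F_{n}$, arrange the numbers
\begin{equation*}
r\rho+z,\qquad r=0,\ldots,n-1,\quad z\in\Z,
\end{equation*}
with their multiplicities, in a nondecreasing sequence $y_{i}(\rho)$, $i\in\Z$, indexed so that $y_{0}(\rho)<0=y_{1}(\rho)$. Thus $y_{1}(\rho),\ldots,y_{n}(\rho)$ are the sorted fractional parts of $0,\rho,\ldots,(n-1)\rho$, and $y_{i+n}(\rho)=y_{i}(\rho)+1$. If $\rho$ has denominator $q$, the set of values of the sequence is $q^{-1}\Z$, because $q\leq n$.

These orderings and their link to Farey fractions go back to S\'os and Sur\'anyi (see \cite{Bockting2021}). The property we need says that the map of indices induced by the shift $y\mapsto y+\rho$ is monotone in $\rho$. It is suggested by the classical monotonicity of the rotation number of circle maps.

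\begin{lemma}
\label{L-monotone}
Let $\rho,\rho'\in F_{n}$ with $\rho<\rho'$, and let $i,j\in\Z$. If $y_{j}(\rho)<y_{i}(\rho)+\rho$, then $y_{j+1}(\rho')\leq y_{i}(\rho')+\rho'$.
\end{lemma}

\begin{proof}
Let $\kappa_{\rho}(y)$ be the largest index $h$ with $y_{h}(\rho)\leq y$. Then
\begin{equation}
\kappa_{\rho}(y)=\sum_{r=0}^{n-1}\bigl(\lfloor y-r\rho\rfloor+\lfloor r\rho\rfloor+1\bigr).
\label{E-kappa}
\end{equation}
Indeed, for $0\leq y<1$ both sides count the fractional parts that do not exceed $y$, and both sides grow by $n$ when $y$ grows by one. By telescoping,
\begin{equation}
\kappa_{\rho}(y+\rho)-\lfloor y+\rho\rfloor=\kappa_{\rho}(y)-\lfloor y-(n-1)\rho\rfloor.
\label{E-telescope}
\end{equation}

For integers $J$ and $z$, the inequality $y_{J}(\rho)+z\leq y$ is equivalent to $J+zn\leq\kappa_{\rho}(y)$. Hence $\lfloor y-y_{J}(\rho)\rfloor=\lfloor(\kappa_{\rho}(y)-J)/n\rfloor$. Introduce the function
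\begin{equation*}
\Psi_{J}(h)=h-\lfloor(h-J)/n\rfloor,\qquad h,J\in\Z,
\end{equation*}
which is nondecreasing in both $h$ and $J$, and satisfies $\Psi_{J+1}(h+1)=\Psi_{J}(h)+1$. Since $y_{1}(\rho)=0$, identity \eqref{E-telescope} becomes
\begin{equation}
\Psi_{1}(\kappa_{\rho}(y+\rho))=\Psi_{J}(\kappa_{\rho}(y))
\quad\text{for any $J$ such that }y_{J}(\rho)=(n-1)\rho.
\label{E-Psi}
\end{equation}

Next we find indices $J<J'$ with $y_{J}(\rho)=(n-1)\rho$ and $y_{J'}(\rho')=(n-1)\rho'$. By \eqref{E-kappa}, the last index that carries the value $(n-1)\rho$ is
\begin{equation*}
L(\rho)=n+2\sum_{r=0}^{n-1}\lfloor r\rho\rfloor.
\end{equation*}
We take $J'=L(\rho')$, so that $J'\geq L(\rho)$. If $\rho$ has denominator $q<n$, the value $(n-1)\rho$ occurs both for $r=n-1$ and for $r=n-1-q$, and we can take $J=L(\rho)-1$.

Otherwise, $\rho=a/n$ in lowest terms. Then the interval $(\rho,\rho']$ contains a fraction with denominator less than $n$. Either $\rho'$ is such a fraction, or $\rho'\geq(a+1)/n$, in which case we use
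\begin{equation*}
\frac{a}{n}<\frac{a-\lfloor a/n\rfloor}{n-1}\leq\frac{a+1}{n}.
\end{equation*}
It follows that $L(\rho')>L(\rho)$, and we can take $J=L(\rho)$.

Now suppose that $y_{j}(\rho)<y_{i}(\rho)+\rho$ and $y_{j+1}(\rho')>y_{i}(\rho')+\rho'$. For $y=y_{j}(\rho)-\rho$, we have $\kappa_{\rho}(y+\rho)\geq j$ and $\kappa_{\rho}(y)\leq i-1$. For $y'=y_{i}(\rho')$, we have $\kappa_{\rho'}(y')\geq i$ and $\kappa_{\rho'}(y'+\rho')\leq j$. Applying \eqref{E-Psi} to $\rho$ and to $\rho'$, we obtain
\begin{equation*}
\Psi_{1}(j)\leq\Psi_{J}(i-1)<\Psi_{J+1}(i)\leq\Psi_{J'}(i)\leq\Psi_{1}(j),
\end{equation*}
which is a contradiction.
\end{proof}

\begin{lemma}
\label{L-successor}
Let $\rho_{1}<\cdots<\rho_{N}$ belong to $F_{n}$. For each $s=1,\ldots,N$ and each $i\in\Z$, there is an index $j$ such that
\begin{equation}
y_{j}(\rho_{\sigma})-y_{i}(\rho_{\sigma})\geq\rho_{\sigma}\ \text{ for }\sigma\leq s,
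\qquad
y_{j}(\rho_{\sigma})-y_{i}(\rho_{\sigma})\leq\rho_{\sigma}\ \text{ for }\sigma\geq s.
\label{I-successor}
\end{equation}
\end{lemma}

\begin{proof}
The set of values of the sequence for $\rho_{\sigma}$ is invariant under the shift by $\rho_{\sigma}$. Let $j_{\sigma}$ be the least index at which this sequence takes the value $y_{i}(\rho_{\sigma})+\rho_{\sigma}$. Put $j=\max_{\sigma\leq s}j_{\sigma}$, and let $\tau\leq s$ be such that $j=j_{\tau}$.

The first group of inequalities holds because the sequences are nondecreasing. Let $\sigma\geq s$. If $\sigma=\tau$, the required inequality is an equality. If $\sigma>\tau$, it follows from Lemma~\ref{L-monotone}, since $y_{j-1}(\rho_{\tau})<y_{i}(\rho_{\tau})+\rho_{\tau}$.
\end{proof}

\section{Solution of the inverse problem}
\label{S-Main}

Let $\Gamma$ be an admissible line \eqref{E-line} of degree at most $n$. For each segment, form the integer vector $\bm{Y}^{s}$ with the entries $Y_{i}^{s}=q_{s}y_{i}(\rho_{s})$, $i=1,\ldots,n$. It lists the residues of $0,l_{s},\ldots,(n-1)l_{s}$ modulo $q_{s}$ in nondecreasing order. For $i<j$, put $\delta_{ij}^{s}=Y_{j}^{s}-Y_{i}^{s}$. Since every residue occurs, we have
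\begin{equation}
0\leq\delta_{ij}^{s}\leq q_{s}-1,\qquad\delta_{i,i+1}^{s}\leq1,\qquad\delta_{1n}^{s}=q_{s}-1.
\label{I-delta}
\end{equation}
We write $z^{+}=\max(z,0)$, and set
\begin{equation}
\mu_{0}=\frac{1}{2}\sum_{s=1}^{N}t_{s}(k_{s}-1),\qquad
\nu_{0}=\frac{1}{2}\sum_{s=1}^{N}t_{s}(l_{s}-1).
\label{E-munu}
\end{equation}
Given numbers $\mu$ and $\nu$, we define skew-symmetric matrices $\bm{A}$ and $\bm{B}$ by
\begin{equation}
a_{ij}=\mu-\sum_{s=1}^{N}t_{s}(\delta_{ij}^{s}-l_{s})^{+},\qquad
b_{ji}=\nu+\sum_{s=1}^{N}t_{s}\min(\delta_{ij}^{s},k_{s}),\qquad i<j.
\label{E-AB}
\end{equation}

The following theorem is the main result of the paper.

\begin{theorem}
\label{T-main}
For $n\geq2$ and a set $\Gamma\subset\R^{2}$, the following statements are equivalent:
\begin{enumerate}
\item $\Gamma$ is an admissible line of degree at most $n$;
\item $\Gamma$ is the Pareto frontier of problem \eqref{P-main} for some matrices of order $n$ with finite spectral radii;
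\item a translate of $\Gamma$ is the Pareto frontier of problem \eqref{P-main} for some skew-symmetric matrices of order $n$.
\end{enumerate}
In the last statement, one can take matrices \eqref{E-AB} with $\mu=\mu_{0}$ and $\nu=\nu_{0}$. Their frontier is the translate with $\alpha_{0}=\mu_{0}$ and $\beta_{N}=\nu_{0}$.
\end{theorem}

\begin{proof}
Adding a constant to all entries of $\bm{A}$, or of $\bm{B}$, translates the frontier. Thus the third statement implies the second.

The frontier consists of the vertices and bounded edges of the polygon \eqref{E-region}. Each bounded edge has a normal $\bm{k}(C)$ with positive entries, and a cycle has at most $n$ arcs. Thus the second statement implies the first.

Now let $\Gamma$ be admissible of degree at most $n$. For later use, we start with arbitrary $\mu\geq\mu_{0}$ and $\nu\geq\nu_{0}$, and place $\Gamma$ so that
\begin{equation*}
\alpha_{p}=\mu+\sum_{s\leq p}t_{s}l_{s},\qquad\beta_{p}=\nu+\sum_{s>p}t_{s}k_{s}.
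\end{equation*}
Let $\mathcal{R}$ be the attainable set of matrices \eqref{E-AB}.

\emph{Step 1: the vertices of $\Gamma$ are attainable.} We verify that $P_{p}$ is attained by
\begin{equation*}
\bm{x}^{p}=\sum_{s\leq p}t_{s}\bm{Y}^{s}.
\end{equation*}
For $i<j$, denote by $u_{ij}^{p}$ the slack of the $\bm{A}$-arc $i\to j$, and by $v_{ij}^{p}$ the slack of the $\bm{B}$-arc $j\to i$. Substitution of $x_{j}^{p}-x_{i}^{p}=\sum_{s\leq p}t_{s}\delta_{ij}^{s}$ gives
\begin{equation}
\begin{aligned}
u_{ij}^{p}&=\sum_{s\leq p}t_{s}(l_{s}-\delta_{ij}^{s})^{+}+\sum_{s>p}t_{s}(\delta_{ij}^{s}-l_{s})^{+},\\
v_{ij}^{p}&=\sum_{s\leq p}t_{s}(\delta_{ij}^{s}-k_{s})^{+}+\sum_{s>p}t_{s}(k_{s}-\delta_{ij}^{s})^{+}.
\end{aligned}
\label{E-slacks}
\end{equation}
These slacks are nonnegative. By skew-symmetry, the opposite arcs have the slacks $2\alpha_{p}-u_{ij}^{p}$ and $2\beta_{p}-v_{ij}^{p}$. It follows from \eqref{I-delta} that $(\delta_{ij}^{s}-l_{s})^{+}\leq k_{s}-1$ and $(\delta_{ij}^{s}-k_{s})^{+}\leq l_{s}-1$. Therefore,
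\begin{equation*}
u_{ij}^{p}\leq(\alpha_{p}-\mu)+2\mu_{0}\leq2\alpha_{p},\qquad
v_{ij}^{p}\leq2\nu_{0}+(\beta_{p}-\nu)\leq2\beta_{p}.
\end{equation*}
The loops have the slacks $\alpha_{p}\geq0$ and $\beta_{p}\geq0$. Hence $P_{p}\in\mathcal{R}$, and convexity yields $\Gamma+\R_{+}^{2}\subseteq\mathcal{R}$.

\emph{Step 2: no attainable point lies below the line of a segment.} Fix a segment $s$ and a node $i\in\{1,\ldots,n\}$, and take the index $j$ from Lemma~\ref{L-successor}. Since $y_{j}(\rho_{s})=y_{i}(\rho_{s})+\rho_{s}$ and $0<\rho_{s}<1$, we have $i<j<i+n$.

If $j\leq n$, then \eqref{I-successor} means that $\delta_{ij}^{\sigma}\geq l_{\sigma}$ for $\sigma\leq s$, and $\delta_{ij}^{\sigma}\leq l_{\sigma}$ for $\sigma\geq s$. By \eqref{E-slacks}, the $\bm{A}$-arc $i\to j$ is tight both for $p=s-1$ and for $p=s$.

If $j>n$, put $h=j-n$. Then $1\leq h<i$ and $y_{j}(\rho_{\sigma})-y_{i}(\rho_{\sigma})=1-\delta_{hi}^{\sigma}/q_{\sigma}$. Now \eqref{I-successor} means that $\delta_{hi}^{\sigma}\leq k_{\sigma}$ for $\sigma\leq s$, and $\delta_{hi}^{\sigma}\geq k_{\sigma}$ for $\sigma\geq s$. By \eqref{E-slacks}, the $\bm{B}$-arc $i\to h$ is tight both for $p=s-1$ and for $p=s$.

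Every node thus has an outgoing arc that is tight at both ends of the segment. These arcs contain a cycle $C$. The inequality $\bm{k}(C)\cdot P\geq w(C)$ holds on $\mathcal{R}$, and is an equality at $P_{s-1}$ and $P_{s}$. It therefore defines the half-plane above the line through these two points.

\emph{Step 3: the ends of the frontier.} We now set $\mu=\mu_{0}$ and $\nu=\nu_{0}$. From \eqref{I-delta} and \eqref{E-slacks}, we find
\begin{equation*}
u_{i,i+1}^{0}=0,\qquad u_{1n}^{0}=2\mu_{0}=2\alpha_{0},\qquad
v_{i,i+1}^{N}=0,\qquad v_{1n}^{N}=2\nu_{0}=2\beta_{N}.
\end{equation*}
Hence all $\bm{A}$-arcs of the cycle $1\to2\to\cdots\to n\to1$ are tight at $P_{0}$, and all $\bm{B}$-arcs of the reverse cycle are tight at $P_{N}$. The inequalities of these cycles are $\alpha\geq\alpha_{0}$ and $\beta\geq\beta_{N}$.

Since $\Gamma$ is convex, the half-planes found in Steps 2 and 3 intersect in $\Gamma+\R_{+}^{2}$. We conclude that $\mathcal{R}=\Gamma+\R_{+}^{2}$, and so the frontier is $\Gamma$.
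\end{proof}

The fractions $\rho_{s}$ can be any elements of $F_{n}\cap(0,1)$, which gives the next statement, where $\varphi$ is Euler's function.

\begin{corollary}
\label{C-count}
The least order of matrices whose frontier is a given admissible line equals the degree of the line. The maximum number of segments in a frontier for matrices of order $n$, whether general or skew-symmetric, is exactly
\begin{equation*}
\varphi(2)+\cdots+\varphi(n)\sim3n^{2}/\pi^{2}.
\end{equation*}
\end{corollary}

Formulas \eqref{E-munu} and \eqref{E-AB} can be evaluated in $O(n^{2}N)$ operations. They are linear in the numbers $t_{s}$. As a result, the Minkowski sum of the attainable sets of two such pairs of order $n$ is realized by the entrywise sums of the matrices.

The theorem also settles the inverse problem under the constraints $c_{ij}+x_{j}\leq x_{i}$ considered in \cite{Krivulin2021}. When these constraints are feasible, the attainable set is the section $P(3)=0$ of the set \eqref{E-region} written for three matrices. Its frontier is again admissible of degree at most $n$, so the constraints create no new frontiers.

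Lemma~\ref{L-successor} solves the inverse spectral problem for max-plus matrix polynomials as well.

\begin{theorem}
\label{T-spectral}
Let $n\geq2$ and $g\leq g'$ be integers. For a function $\lambda\colon\R\to\R$, the following statements are equivalent:
\begin{enumerate}
\item there are matrices $\bm{A}_{g},\ldots,\bm{A}_{g'}$ of order $n$ such that, for all $\theta$, the matrix with the entries $\max_{g\leq h\leq g'}(a_{ij}^{h}+h\theta)$ has spectral radius $\lambda(\theta)$;
\item $\lambda$ is convex and piecewise linear, with all slopes in $F_{n}\cap[g,g']$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each cycle mean is an affine function of $\theta$ with slope in $F_{n}\cap[g,g']$, so the first statement implies the second.

Conversely, let $\rho_{1}<\cdots<\rho_{N}$ be the slopes of $\lambda$. For $i\in\Z$, let $x_{i}(\theta)$ be the continuous function with $x_{i}(0)=0$ that has slope $y_{i}(\rho_{s})$ on the $s$th piece of $\lambda$. Then $x_{i+n}(\theta)=x_{i}(\theta)+\theta$. For $1\leq i,j\leq n$, define
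\begin{equation*}
a_{ij}^{h}=\inf_{\theta}\bigl(\lambda(\theta)+x_{i}(\theta)-x_{j+hn}(\theta)\bigr)\in\R\cup\{-\infty\}.
\end{equation*}
We have $a_{ij}^{h}+h\theta+x_{j}(\theta)-x_{i}(\theta)\leq\lambda(\theta)$, and hence no cycle mean exceeds $\lambda(\theta)$.

Fix a piece $s$ and a node $i$, and write the index from Lemma~\ref{L-successor} as $j+hn$ with $1\leq j\leq n$. Then $h=\lfloor y_{i}(\rho_{s})+\rho_{s}\rfloor$ lies between $g$ and $g'$. By \eqref{I-successor}, the function under the infimum is nonincreasing before the $s$th piece, constant on it, and nondecreasing after it. The infimum is therefore reached on the whole piece. The arcs obtained in this way for $i=1,\ldots,n$ contain a cycle, and its mean equals $\lambda(\theta)$ on that piece.
\end{proof}

For digraphs with $n$ nodes, parallel arcs allowed, and integer coefficients of the parameter in $[-W,W]$, Nishida \cite[Proposition~3.6]{Nishida2026} bounds the number of pieces of the optimal cycle mean by $(n^{2}+2n)W$. By Theorem~\ref{T-spectral}, the exact maximum is $2W(\varphi(1)+\cdots+\varphi(n))+1$, and with real weights the breakpoints can be placed at will.

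\section{Examples of problems of low order}
\label{S-Examples}

\begin{example}
For $n=3$, the possible pairs $(k,l)$ are $(2,1)$, $(1,1)$ and $(1,2)$, with the vectors $\bm{Y}$ equal to $(0,1,2)$, $(0,0,1)$ and $(0,1,2)$. Let $t_{1},t_{2},t_{3}\geq0$ be the corresponding factors in \eqref{E-line}, where zero marks an absent segment. Then $\mu_{0}=t_{1}/2$ and $\nu_{0}=t_{3}/2$, and \eqref{E-AB} gives
\begin{gather*}
a_{12}=a_{23}=a_{31}=t_{1}/2,\\
b_{21}=t_{1}+3t_{3}/2,\qquad b_{32}=t_{1}+t_{2}+3t_{3}/2,\qquad b_{31}=2t_{1}+t_{2}+3t_{3}/2.
\end{gather*}
Up to translation, this family produces all frontiers with three alternatives.
\end{example}

\begin{example}
For $n=4$, take all five pairs $(3,1)$, $(2,1)$, $(1,1)$, $(1,2)$, $(1,3)$, with $t_{s}=2$. The vectors $\bm{Y}^{s}$ are
\begin{equation*}
(0,1,2,3),\quad(0,0,1,2),\quad(0,0,1,1),\quad(0,0,1,2),\quad(0,1,2,3).
\end{equation*}
We have $\mu_{0}=\nu_{0}=3$, and obtain
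\begin{equation*}
\bm{A}=\begin{pmatrix}0&3&1&-3\\-3&0&3&-1\\-1&-3&0&3\\3&1&-3&0\end{pmatrix},
\qquad
\bm{B}=\begin{pmatrix}0&-7&-15&-19\\7&0&-13&-17\\15&13&0&-11\\19&17&11&0\end{pmatrix}.
\end{equation*}
The vertices $(3,19)$, $(5,13)$, $(7,9)$, $(9,7)$, $(13,5)$, $(19,3)$ of the frontier are attained by the vectors
\begin{gather*}
(0,0,0,0),\quad(0,2,4,6),\quad(0,2,6,10),\\
(0,2,8,12),\quad(0,2,10,16),\quad(0,4,14,22).
\end{gather*}
The optimality of the five segments is certified by the cycle inequalities
\begin{align*}
3\alpha+\beta&\geq a_{12}+a_{23}+a_{34}+b_{41}=28,\\
2\alpha+\beta&\geq a_{23}+a_{34}+b_{42}=23,\\
\alpha+\beta&\geq a_{13}+b_{31}=16,\\
\alpha+2\beta&\geq a_{24}+b_{43}+b_{32}=23,\\
\alpha+3\beta&\geq a_{14}+b_{43}+b_{32}+b_{21}=28.
\end{align*}
By Corollary~\ref{C-count}, no problem with four alternatives has more segments.
\end{example}

\section{Problems with more than two criteria}
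\label{S-Many}

Let $K_{d}$ be the set of nonzero vectors in $\Z_{+}^{m}$ whose entries add up to at most $d$. We say that a polyhedron is admissible of degree at most $d$ if it has the form
\begin{equation}
\{P\in\R^{m}:\ \bm{k}\cdot P\geq c_{\bm{k}}\text{ for all }\bm{k}\in K\},
\label{E-polyhedron}
\end{equation}
where the $c_{\bm{k}}$ are real, and $K\subseteq K_{d}$ contains the unit vectors $\bm{e}_{1},\ldots,\bm{e}_{m}$. By \eqref{E-region}, the attainable set of matrices of order $d$ is of this form. Theorem~\ref{T-main} is the converse for $m=2$. With three criteria, the converse already fails in degree two.

\begin{example}
Consider the polyhedron in $\R^{3}$ where all coordinates are nonnegative and any two add up to at least one. Suppose that it is the attainable set of matrices of order two, and put $u_{\gamma}=a_{12}^{\gamma}$ and $v_{\gamma}=a_{21}^{\gamma}$. The cycle inequalities are valid on the polyhedron, so $u_{\gamma}+v_{\gamma}\leq0$, and $u_{\gamma}+v_{\eta}\leq1$ for $\gamma\ne\eta$.

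Each facet comes from a cycle. Hence each pair of colors can be ordered as $(\gamma,\eta)$ with $u_{\gamma}+v_{\eta}=1$. Two of the three ordered pairs form a path, say $(1,2)$ and $(2,3)$. This leads to the contradiction $2=(u_{2}+v_{2})+(u_{1}+v_{3})\leq1$.
\end{example}

To find the order that is needed, we use two constructions. The first is the tropical form of \cite[Proposition~5.2]{Boralevi2017}. A set $U\subset\Z_{+}^{m}$ is \emph{connected to zero} if $\bm{0}\in U$, and each nonzero $\bm{u}\in U$ has $\bm{u}-\bm{e}_{\gamma}\in U$ for some $\gamma$.

\begin{lemma}
\label{L-trees}
Let $U$ and $V$ be finite sets connected to zero, $K\subseteq U+V+\{\bm{e}_{1},\ldots,\bm{e}_{m}\}$, and $c_{\bm{k}}\in\R$ for $\bm{k}\in K$. There is an acyclic colored digraph on $|U|+|V|$ nodes, with a designated source and sink, whose source-to-sink paths $C$ have exactly the pairs $(\bm{k}(C),w(C))=(\bm{k},c_{\bm{k}})$, $\bm{k}\in K$.
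\end{lemma}

\begin{proof}
Take disjoint copies of $U$ and $V$, whose zeros serve as the source and the sink. Each nonzero $\bm{u}\in U$ receives one arc of some color $\gamma$ from $\bm{u}-\bm{e}_{\gamma}\in U$. Each nonzero $\bm{v}\in V$ sends one arc of some color $\gamma$ to $\bm{v}-\bm{e}_{\gamma}\in V$. These arcs have weight zero. For each $\bm{k}\in K$, choose a representation $\bm{k}=\bm{u}+\bm{e}_{\gamma}+\bm{v}$, and add the arc $\bm{u}\to\bm{v}$ of color $\gamma$ and weight $c_{\bm{k}}$. Every source-to-sink path uses exactly one added arc, and every added arc lies on exactly one such path.
\end{proof}

The second construction turns general matrices into skew-symmetric ones.

\begin{lemma}
\label{L-completion}
Let $\bm{A}_{1},\ldots,\bm{A}_{m}$ have finite spectral radii and the attainable set $\mathcal{R}$, and let their digraph have no cycles of length one or two. For all large $T$, there are skew-symmetric matrices of the same order with the attainable set $\mathcal{R}+(T,\ldots,T)$. Any vector that attains $P+(T,\ldots,T)$ for the new matrices attains $P$ for the old ones.
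\end{lemma}

\begin{proof}
For each finite $a_{ij}^{\gamma}$, put $T+a_{ij}^{\gamma}$ in position $(i,j)$ and $-T-a_{ij}^{\gamma}$ in position $(j,i)$ of the $\gamma$th new matrix. Fill the other positions with zeros. The constraints for $P+(T,\ldots,T)$ include the old constraints for $P$, which proves the last claim and one inclusion.

For each vertex $P$ of $\mathcal{R}$, fix a vector $\bm{x}$ that attains it. If $T$ is large, the additional entries are nonpositive and $x_{j}-x_{i}\leq P(\gamma)+T$ for all $i,j,\gamma$. Then $\bm{x}$ attains $P+(T,\ldots,T)$ for the new matrices, and the other inclusion follows by convexity.
\end{proof}

The lower bound in the next theorem is a count of parameters, as in \cite[Theorem~1.3]{Boralevi2017}.

\begin{theorem}
\label{T-many}
Fix $m\geq3$. The least $n$ such that every admissible polyhedron of degree at most $d$ in $\R^{m}$ is the attainable set of matrices of order $n$ is $\Theta(d^{m/2})$ as $d\to\infty$. The same holds if the matrices must be skew-symmetric and the polyhedra are taken up to translation.
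\end{theorem}

\begin{proof}
Put $I=\{0,\ldots,d\}$. If $m=2h$, take $U=I^{h}\times\{0\}^{h}$ and $V=\{0\}^{h}\times I^{h}$. If $m=2h+1$, let $g=\lceil\sqrt{d}\rceil$, and take
\begin{align*}
U&=I^{h}\times\{0\}^{h}\times\{0,1,\ldots,g\},\\
V&=\bigl(\{0\}^{h}\times I^{h}\times\{0,g,2g,\ldots,g^{2}\}\bigr)\cup\bigl(\{0\}^{2h}\times\{0,1,\ldots,g^{2}\}\bigr).
\end{align*}
In both cases, the sets are connected to zero, have $O(d^{m/2})$ elements, and satisfy $U+V\supseteq I^{m}$. Apply Lemma~\ref{L-trees} to the data in \eqref{E-polyhedron}, and identify the source with the sink. The cycle inequalities of the resulting digraph are exactly those in \eqref{E-polyhedron}, which proves the upper bound.

For skew-symmetric matrices, we first multiply each inequality by three, which replaces $d$ by $3d$. All cycles then have at least three arcs, and Lemma~\ref{L-completion} applies.

For the lower bound, let $K$ consist of the vectors in $K_{d}$ whose entries have greatest common divisor one. Their number is $|K|\sim d^{m}/(m!\,\zeta(m))$. First put $c_{\bm{k}}=-\|\bm{k}\|$, with the Euclidean norm. By the Cauchy--Schwarz inequality, the point $-\bm{k}/\|\bm{k}\|$ satisfies the inequality for $\bm{k}$ with equality and all the others strictly. Hence every inequality defines a facet, and this remains true after a small perturbation that makes the $c_{\bm{k}}$ linearly independent over $\mathbb{Q}$.

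In any realization, each facet is defined by a cycle, so $c_{\bm{k}}$ is a rational multiple of a cycle weight. All $c_{\bm{k}}$ therefore lie in the rational span of the finite matrix entries, which gives $mn^{2}\geq|K|$. In the skew-symmetric case, we count the entries above the diagonals and the $m$ coordinates of the translation, and get the same bound.
\end{proof}

\section{Application to the bi-criteria decision problem}
\label{S-Application}

\subsection{Position of the frontier}

For pairwise comparison matrices, the coordinates $\alpha_{0}$ and $\beta_{N}$ are the least errors under the separate criteria, and thus measure the inconsistency of the matrices. Theorem~\ref{T-main} realizes each shape at one level of inconsistency. With one more alternative, all higher levels occur as well.

\begin{theorem}
\label{T-position}
Let $\Gamma$ be an admissible line of degree at most $n$, where $n\geq2$. If $\alpha_{0}\geq\mu_{0}$ and $\beta_{N}\geq\nu_{0}$, then $\Gamma$ itself is the frontier of two skew-symmetric matrices of order $n+1$. If $\Gamma$ is a single segment, these two conditions are necessary for skew-symmetric matrices of any order.
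\end{theorem}

\begin{proof}
Take matrices \eqref{E-AB} with $\mu=\alpha_{0}$ and $\nu=\beta_{N}$, for which Steps 1 and 2 in the proof of Theorem~\ref{T-main} are valid. Add a node $0$ with $x_{0}^{p}=x_{1}^{p}=0$, and extend the matrices skew-symmetrically by
\begin{equation*}
a_{01}=a_{20}=\mu,\quad b_{10}=\nu,\quad b_{02}=\nu-x_{2}^{N},\qquad
a_{0j}=a_{1j},\quad b_{0j}=b_{1j}\quad(j\geq3).
\end{equation*}
Since $0\leq\delta_{12}^{s}\leq1$, we have $0\leq x_{2}^{p}\leq\alpha_{p}-\mu$ and $0\leq x_{2}^{N}-x_{2}^{p}\leq\beta_{p}-\nu$. Hence $|a_{20}-x_{2}^{p}|\leq\alpha_{p}$ and $|b_{02}+x_{2}^{p}|\leq\beta_{p}$. The other new constraints are immediate, so $P_{p}$ is still attained. The $\bm{A}$-arcs $0\to1\to2\to0$ are tight at $P_{0}$, and the $\bm{B}$-arcs $2\to1\to0\to2$ are tight at $P_{N}$. These cycles replace those of Step 3.

Now let the frontier of two skew-symmetric matrices be one segment with $P_{1}-P_{0}=t(l,-k)$, and put $q=k+l$. Take vectors $\bm{x}$ and $\bm{x}'$ that attain $P_{0}$ and $P_{1}$, and let $\bm{z}=\bm{x}'-\bm{x}$. The cycle that defines the segment has at least $q$ arcs, all of which are tight at both ends.

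Along this cycle, the entries of $\bm{z}$ change by $tl$ on $\bm{A}$-arcs and by $-tk$ on $\bm{B}$-arcs. Since $-k\equiv l\pmod{q}$ and $l$ is coprime to $q$, the entries at $q$ consecutive nodes are distinct and differ by multiples of $t$. Thus $z_{j}-z_{i}\geq t(q-1)$ for some $i,j$.

On the other hand, $|a_{ij}+x_{j}-x_{i}|\leq\alpha_{0}$ and $|a_{ij}+x_{j}'-x_{i}'|\leq\alpha_{1}$, which gives $z_{j}-z_{i}\leq2\alpha_{0}+tl$. Therefore, $2\alpha_{0}\geq t(k-1)$. The same argument for $\bm{B}$ yields $2\beta_{1}\geq t(l-1)$.
\end{proof}

\subsection{Changes of the best alternative}

In the numerical example of \cite{Krivulin2020}, the rankings are compared at three points of the frontier. We now determine how often the order of two alternatives can change between such points.

We say that alternative $i$ \emph{prevails} over $j$ at a point $P$ of the frontier if $x_{i}>x_{j}$ for every vector $\bm{x}$ that attains $P$. A sequence of points, ordered along the frontier, is \emph{alternating} for $i$ and $j$ if these alternatives prevail over each other in turn.

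\begin{theorem}
\label{T-reversals}
For matrices of order $n$, an alternating sequence has at most $n(n+1)$ points. There is a constant $c>0$ such that, for each $n\geq13$, some skew-symmetric matrices of order $n$ have an alternating sequence of at least $cn^{2}$ points for alternatives $1$ and $2$, and these alternatives take the first two places in every Pareto-optimal solution.
\end{theorem}

\begin{proof}
The constraint $x_{i}\leq x_{j}$ corresponds to an extra arc $j\to i$ of weight zero. By Lemma~\ref{L-potential}, alternative $i$ prevails over $j$ at $P$ if and only if $\bm{k}(C)\cdot P<w(C)$ for some path $C$ from $i$ to $j$. There are at most $n(n+1)/2$ vectors $\bm{k}(C)$, and only the heaviest path for each of them matters. Each of these inequalities selects a connected part of the convex frontier. Such a part contains at most one point of an alternating sequence. Together with the same count for $j$, this proves the upper bound.

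For the lower bound, let $d=\lfloor(n-5)/4\rfloor\geq2$. List the coprime pairs $(k,l)$ with $1\leq k,l\leq d$ in increasing order of $l/k$ as $\bm{k}_{1},\ldots,\bm{k}_{M}$, where $M\sim6d^{2}/\pi^{2}$. Define
\begin{equation*}
f_{1}(P)=\max_{s\text{ odd}}(-\|\bm{k}_{s}\|-\bm{k}_{s}\cdot P),\qquad
f_{2}(P)=\max_{s\text{ even}}(-\|\bm{k}_{s}\|-\bm{k}_{s}\cdot P).
\end{equation*}
Both functions strictly decrease in each coordinate. At $Q_{s}=-\bm{k}_{s}/\|\bm{k}_{s}\|$, the function that includes the index $s$ vanishes, and the other is negative. Choose $\varepsilon_{s}>0$ such that $f_{1}+f_{2}$ vanishes at $Q_{s}'=Q_{s}-(\varepsilon_{s},\varepsilon_{s})$. Then $f_{1}(Q_{s}')>0$ for odd $s$, and $f_{2}(Q_{s}')>0$ for even $s$.

Apply Lemma~\ref{L-trees} twice, with $U=\{0,\ldots,d\}\times\{0\}$, $V=\{0\}\times\{0,\ldots,d\}$ and $c_{\bm{k}}=-\|\bm{k}\|$. The first digraph represents the odd indices and leads from node $1$ to node $2$. The second represents the even indices and leads from node $2$ to node $1$. They have no other common nodes. Add a separate directed triangle whose arcs are present in both colors with weight $-D$, where $D$ exceeds the absolute values of the coordinates of all $Q_{s}'$. This makes $4d+5$ nodes, and we leave any remaining nodes isolated.

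By \eqref{E-region}, the attainable set is given by $f_{1}+f_{2}\leq0$ and $\alpha,\beta\geq-D$. Each $Q_{s}'$ is a minimal point of this set. The difference $\alpha-\beta$ is the same at $Q_{s}'$ as at $Q_{s}$, and increases with $s$, so the points are ordered along the frontier. Any vector that attains a point $P$ satisfies $x_{1}-x_{2}\geq f_{1}(P)$ and $x_{2}-x_{1}\geq f_{2}(P)$. Hence the sequence $Q_{1}',\ldots,Q_{M}'$ is alternating.

All cycles have at least three arcs, so Lemma~\ref{L-completion} provides skew-symmetric matrices for which the translated sequence is alternating. These matrices are finite and their frontier is bounded. Thus the differences $x_{i}-x_{j}$ are bounded over all Pareto-optimal solutions.

Finally, take $\bm{z}=(Z,Z,0,\ldots,0)$, and add $z_{i}-z_{j}$ to the entry $(i,j)$ of both matrices. This preserves skew-symmetry and the frontier, and replaces each solution $\bm{x}$ by $\bm{x}+\bm{z}$. For large $Z$, alternatives $1$ and $2$ always take the first two places.
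\end{proof}

\section{Conclusions}

We have described all Pareto frontiers of the tropical bi-objective problem of each order, and have given explicit matrices of the least possible order for every frontier. The reciprocity of pairwise comparisons restricts the position of the frontier, but not its shape. The equality of order and degree is special to two criteria: with $m\geq3$ criteria, the required order grows as the power $m/2$ of the degree. We have also shown that the best alternative can change quadratically many times along a bi-criteria frontier.

Two questions remain open. For pairwise comparison matrices, we have determined the exact set of possible positions only for frontiers with one segment, whereas for other shapes Theorem~\ref{T-position} gives a sufficient condition. For three or more criteria, Theorem~\ref{T-many} concerns the worst case, and we do not know how to find efficiently the least order for an individual frontier.

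\end{document}
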